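\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}
\title{Positivity of Taylor Polynomials as a Convergence Test for Nonlinear Balancing Energy Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nonlinear balanced truncation rests on a past and a future energy function, and large-scale computations replace both by Taylor polynomials. These polynomials can turn negative, and Kramer, Gugercin, Borggaard and Balicki suggested using their sign to judge where they can be trusted. We ask what such one-sided information proves. Consider a real analytic control-affine system whose Riccati equation has a stabilizing solution, and the interior of the region where the polynomials of all degrees are bounded below. We show that they converge to the true, globally optimal energy on every open set of states that have optimal trajectories inside this region. For the future energy, with gain parameter $\gamma\ge1$, of a dissipative system with an energy-conserving quadratic term, finitely many degrees suffice. A prescribed lower bound on one sphere, for the degrees up to $N_0d$, rules out shocks of the Hamilton-Jacobi-Bellman solution in a smaller ball of explicit radius and gives an explicit error bound there for degree $d$. The factor $N_0$ is impractically large, but it depends only on the sphere, the lower bound and three structural constants. For Galerkin models of the Burgers equation it is independent of the mesh. Examples show that the first result fails if the odd degrees or the conditions on the trajectories are dropped.
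\end{abstract}
\end{frontmatter}

\section{Introduction}
Reduced-order models make it possible to simulate and control systems whose full description is too expensive for repeated use. Balanced truncation~\cite{Moore} builds such models by ranking states according to the energy needed to reach them and the energy they release. For linear systems these energies are quadratic forms. For nonlinear systems they are values of optimal control problems and solve Hamilton-Jacobi-Bellman (HJB) equations, as Scherpen showed in the open-loop~\cite{Scherpen93} and $\cH_\infty$~\cite{Scherpen96} settings.

In high dimensions these equations are treated by the power series method of Al'brekht~\cite{Albrekht} and Lukes~\cite{Lukes}, which Fujimoto and Tsubakino~\cite{FT} applied to balancing. Kramer, Gugercin, Borggaard and Balicki~\cite{KGBB} made it scalable for quadratic systems, and Corbin and Kramer~\cite{CK} extended their algorithm to polynomial systems. Less is known about where the resulting polynomials are valid. Lukes proves convergence in some neighborhood of the origin. Breiten, Kunisch and Pfeiffer~\cite{BKP1,BKP2} prove error estimates of fixed order for sufficiently small states of bilinear and Navier-Stokes systems. Sadegh and Almubarak~\cite{SA} describe the region of convergence by a root test on the absolute size of the coefficients, and in the scalar case it can be read off from the complex singularities of an explicit solution~\cite{ESM}.

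One visible symptom of failure is that a Taylor polynomial of an energy can be negative. Krener~\cite{Krener} and Adjerid and Borggaard~\cite{AB} remove this symptom by passing to sums of squares. In contrast, \cite[Sec.~4.1]{KGBB} proposes to use it, taking positivity as an indicator of the domain in which a model can be balanced. To our knowledge, it has not been asked whether this indicator is sound: \emph{if the Taylor polynomials stay positive, must they converge to the energy function?} There are three reasons for doubt. The polynomials could diverge to $+\infty$. The energy function could have a shock, that is, a state with several optimal trajectories. Finally, the series could converge to a solution of the HJB equation that is not globally optimal.

This paper makes three contributions. First, Theorem~\ref{thm:all} shows that none of these failures occurs on an open set of states whose optimal trajectories exist and stay in the interior of the region where the polynomials are bounded below. It covers both energy functions of any analytic control-affine system with a stabilizing Riccati solution. Second, Theorem~\ref{thm:finite} treats the future energy, for $\gamma\ge1$, of dissipative systems with an energy-conserving quadratic term. It converts a lower bound on \emph{finitely many} polynomials into absence of shocks and an explicit two-sided error bound, uniformly in the state dimension and with no smallness condition on the nonlinearity. Third, explicit examples show how the test can mislead when it is applied only to even degrees or without regard to the trajectories.

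Several ingredients are classical. Applying Pringsheim's theorem to partial sums is the power series form of Landau's oscillation method. We combine it with Jacobi's theorem on conjugate points and with semiconcavity of value functions, see~\cite{CS} for both, and one step adapts Klingenberg's argument on nearest cut points~\cite{Klingenberg}. The main new estimate is that semiconcavity, an upper bound on the Hessian, becomes a two-sided bound, up to an integrable logarithm, once the Taylor polynomials obey a lower bound.

Section~\ref{sec:background} fixes the setting. Sections~\ref{sec:all} and~\ref{sec:finite} treat all degrees and finitely many degrees, respectively. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusions} lists what remains open.

\section{Energy functions and their Taylor polynomials}\label{sec:background}
Section~\ref{ss:energy} writes both energy functions as one minimization problem and separates its value from the local solution of the HJB equation. Section~\ref{ss:regions} introduces the two regions that we compare.

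\subsection{Past and future energy functions}\label{ss:energy}
Let $\dot x=f(x)+g(x)u$, $y=h(x)$, where $f,g,h$ are real analytic on $\Real^n$, $f(0)=0$ and $h(0)=0$. Put $\eta=1-\gamma^{-2}$. The past energy $\cE_\gamma^-(x)$ is the infimum of $\frac12\int_{-\infty}^0\eta\|y\|^2+\|u\|^2\rd t$ over trajectories from the origin to $x$. The future energy $\cE_\gamma^+(x)$ is the infimum ($\eta>0$) or supremum ($\eta<0$) of $\frac12\int_0^\infty\|y\|^2+\eta^{-1}\|u\|^2\rd t$ over trajectories from $x$ to the origin. For $\eta=0$ it is the output energy with $u=0$. We write $\cE$ for either function and call a trajectory \emph{optimal} if it attains $\cE$.

After reversing time or rescaling the input, each case takes the form
\begin{equation}\label{eq:normal}
\inf_{u\in L_2}\Big\{\frac12\int_0^\infty q(z)+\|u\|^2\rd t\ :\ \dot z=f(z)+g(z)u,\ z(0)=x,\ z(\infty)=0\Big\}.
\end{equation}
The data $(-f,-g,\eta\|h\|^2)$ give $\cE_\gamma^-$, the data $(f,\sqrt\eta\,g,\|h\|^2)$ give $\cE_\gamma^+$ for $\eta\ge0$, and $(f,\sqrt{-\eta}\,g,-\|h\|^2)$ give $-\cE_\gamma^+$ for $\eta<0$. Trajectories are always parametrized as in~\eqref{eq:normal}.

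Throughout, we assume that the Riccati equation of the linearized problem has a stabilizing solution. Then the local stable manifold of the Hamiltonian $H(x,p)=p^\top f-\frac12\|g^\top p\|^2+\frac12q$ is the graph of $\nabla V$, where $V$ is analytic on a ball $\cN$ about the origin and $V(0)=0$. Moreover, $H(x,\nabla V)=0$, and the feedback $u=-g^\top\nabla V$ is locally exponentially stabilizing~\cite{Lukes,vdS}. Along any trajectory in $\cN$,
\begin{equation}\label{eq:square}
\frac{\mathrm d}{\mathrm dt}V(z)+\frac12\big(q(z)+\|u\|^2\big)=\frac12\|u+g(z)^\top\nabla V(z)\|^2 .
\end{equation}
When~\eqref{eq:normal} represents $-\cE$, we change the sign of $V$ as well. We expand
\[
V=\sum_{k\ge2}e_k,\qquad E_d=\sum_{k\le d}e_k,\qquad E_0=E_1=0,
\]
with $e_k$ homogeneous of degree $k$. The $E_d$ are the polynomials computed in~\cite{KGBB,CK}, where $e_k$ is written as $\frac12\mathbf v_k^\top x^{\otimes k}$ or $\frac12\mathbf w_k^\top x^{\otimes k}$. We do not assume that $V=\cE$, even near the origin.

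\subsection{Regions of positivity and of convergence}\label{ss:regions}
\begin{definition}
The \emph{positivity region} $\cP$ is the interior of $\{x:\inf_dE_d(x)>-\infty\}$. The \emph{convergence region} $\cD$ consists of the points with a neighborhood on which $|e_k|\le M\theta^k$ for all $k$, for some $M$ and some $\theta<1$.
\end{definition}
Thus $\cP$ contains every open set on which the $E_d$ are eventually nonnegative, and $\cD\subset\cP$. By Bernstein's growth inequality, applied in each variable, the estimate defining $\cD$ persists on a complex neighborhood with a larger $\theta<1$. Hence the sum of the series, still denoted $V$, is analytic on $\cD$. The convergence is geometric on compact subsets, together with all derivatives. Summation by parts gives
\begin{equation}\label{eq:abel}
E_d(sx)=(1-s)\sum_{k<d}s^kE_k(x)+s^dE_d(x),
\end{equation}
a convex combination for $0\le s\le1$. A lower bound at $x$ therefore holds on the segment from $0$ to $x$.

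\section{Convergence from a lower bound in all degrees}\label{sec:all}
We first show that, inside $\cP$, the series converges as far as $V$ can be continued analytically. We then continue $V$ along optimal trajectories.

\subsection{Series whose partial sums are bounded below}
The first lemma is a standard fact of Hartogs type, in the form that we need.

\begin{lemma}\label{lem:remez}
Let $\cB$ be an open ball and $s>1$. If $\sup_k|e_k|<\infty$ almost everywhere on $s\cB=\{sx:x\in\cB\}$, then $\overline\cB\subset\cD$. Consequently, an open set on which $\sup_k|e_k|<\infty$ almost everywhere lies in $\cD$.
\end{lemma}
\begin{proof}
By the Remez inequality of Brudnyi and Ganzburg~\cite{BG}, there is $\varepsilon=\varepsilon(n,s)>0$ such that $\sup_Q|P|\le s^{k/2}\sup_S|P|$ for every polynomial $P$ of degree at most $k$, every convex body $Q$, and every measurable $S\subset Q$ with $|S|\ge(1-\varepsilon)|Q|$. Take for $Q$ a concentric ball slightly larger than $\cB$, and let $S=\{x\in\cB:\sup_ks^k|e_k(x)|\le M\}$ with $M$ large. Then $|e_k|\le Ms^{-k/2}$ on $Q$. For the second claim, every point of an open set $U$ lies in a ball $\cB$ with $s\cB\subset U$ for some $s>1$.
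\end{proof}

Pringsheim's theorem~\cite[Thm.~IV.6]{FS} states that a power series with nonnegative coefficients and radius of convergence $\rho\in(0,\infty)$ is singular at the point $\rho$.

\begin{lemma}\label{lem:pringsheim}
Let $U\subset\cP$ be open and connected, and let $G$ be analytic on $U$. If $G=V$ on a nonempty open subset of $U\cap\cD$, then $U\subset\cD$ and $G=V$ on $U$.
\end{lemma}
\begin{proof}
Let $U_0$ be the open set of points of $U\cap\cD$ near which $G=V$. We claim that if an open ball $\cB\subset U_0$ has its closure in $U$, then $\overline\cB\subset U_0$. It follows that $U_0$ contains, with each of its points $x$, the open ball of radius $\operatorname{dist}(x,\partial U)$ about $x$. Hence $U_0$ is closed in $U$, and $U_0=U$.

To prove the claim, choose $s>1$ with $t\overline\cB\subset U$ for $1\le t\le s$. Fix $x\in\cB$, and let $\rho>1$ be the radius of convergence of $\psi(t)=\sum_ke_k(x)t^k$. Suppose that $\rho<s$. The number $b=\inf_{d\ge0}E_d(sx)$ is finite, and
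\[
\frac{\psi(s\tau)-b}{1-\tau}=\sum_{d\ge0}\big(E_d(sx)-b\big)\tau^d
\]
has nonnegative coefficients and radius of convergence $\rho/s<1$. So $\psi$ is singular at $\rho$. But $\psi(t)=G(tx)$ near $t=1$, hence on $[1,\rho)$, and $t\mapsto G(tx)$ is analytic at $\rho$. This contradiction shows that $\rho\ge s$. Lemma~\ref{lem:remez}, with $\sqrt s$ in place of $s$, gives $\overline\cB\subset\cD$, and the identity theorem gives $\overline\cB\subset U_0$.
\end{proof}

\subsection{Continuation along optimal trajectories}
The next lemma is Jacobi's theorem for problem~\eqref{eq:normal}. Because the data are analytic, no controllability assumption is needed.

\begin{lemma}\label{lem:jacobi}
There is a set $Z\subset\Real^n$ of measure zero with the following property. Let $z$ be an optimal trajectory, and let either $t_0>0$, or $t_0=0$ and $z(0)\notin Z$. Then $V$ can be continued analytically along $z$ from the origin to $z(t_0)$, and the continuation has the value $\cE(z(t_0))$ there.
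\end{lemma}
\begin{proof}
The statement is unchanged if $V$ and $\cE$ both change sign, so let $\cE$ equal~\eqref{eq:normal}. Choose an integer $T>t_0$ so large that $z([T,\infty))\subset\cN$ and that the feedback trajectories starting near $z(T)$ stay in $\cN$ and tend to zero. By~\eqref{eq:square} and optimality, $z$ follows the feedback after time $T$. Its control on $[0,T]$ is a local minimizer of
\[
J_T(u)=\frac12\int_0^Tq(z)+\|u\|^2\rd t+V(z(T)).
\]
Hence $u=-g^\top p$, where $(z,p)$ is an orbit of $H$ with $p(T)=\nabla V(z(T))$.

For $a\in\cN$, follow the orbit through $(a,\nabla V(a))$ backward for time $\tau$, if it exists that long. Let $\Pi_\tau(a)$ be the state reached, and let $S_\tau(a)$ be $V(a)$ plus the cost along this arc. Both maps are analytic on an open set. Let $Z$ be the union of the sets of critical values of $\Pi_1,\Pi_2,\dots$, which is null by Sard's theorem.

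We show that $D\Pi_{T-\tau}(z(T))$ is invertible for $0<\tau<T$. With $\cH=p^\top(f+gu)+\frac12(q+\|u\|^2)$, the linearized Hamiltonian system is
\begin{equation}\label{eq:lin}
\dot\xi=\cH_{px}\xi+\cH_{pu}v,\qquad-\dot\zeta=\cH_{xx}\xi+\cH_{xu}v+\cH_{xp}\zeta,\qquad0=\cH_{ux}\xi+v+\cH_{up}\zeta .
\end{equation}
A kernel vector $a$ gives a solution with $\xi(T)=a$, $\zeta(T)=\nabla^2V(z(T))a$ and $\xi(\tau)=0$. The second variation of $J_T$ is the nonnegative form
\[
\int_0^T\xi^\top\cH_{xx}\xi+2\xi^\top\cH_{xu}v+\|v\|^2\rd t+\xi(T)^\top\nabla^2V(z(T))\xi(T),
\]
taken over solutions of the first equation in~\eqref{eq:lin} with $\xi(0)=0$. Along solutions of all of~\eqref{eq:lin} the integrand equals $-\frac{\mathrm d}{\mathrm dt}\zeta^\top\xi$. The form therefore vanishes at the pair $(\tilde\xi,\tilde v)$ that is zero on $[0,\tau]$ and equals $(\xi,v)$ afterward. This pair is a minimizer, so with its own costate it solves~\eqref{eq:lin} on $[0,T]$. The coefficients are analytic in $t$, and hence so is $\tilde\xi$. Thus $\tilde\xi\equiv0$ and $a=0$.

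For $\tau=T$ invertibility is trivial, and for $\tau=0$ it holds when $z(0)\notin Z$. So $G_t=S_{T-t}\circ\Pi_{T-t}^{-1}$ is an analytic germ at $z(t)$ for $t_0\le t\le T$, with $G_T=V$. A small change of $t$ composes both $S_{T-t}$ and $\Pi_{T-t}$ with the same short-time closed-loop flow, so these germs form an analytic continuation. The value $G_t(z(t))$ is the cost of the tail of $z$, which is $\cE(z(t))$.
\end{proof}

\subsection{Convergence to the energy function}
\begin{theorem}\label{thm:all}
Let $\cE$ be the past or future energy function of a real analytic control-affine system whose Riccati equation has a stabilizing solution.
\begin{enumerate}
\item[(a)] If an optimal trajectory satisfies $z(t)\in\cP$ for all $t>0$, then $z(t)\in\cD$ and $V(z(t))=\cE(z(t))$ for all $t>0$.
\item[(b)] Let $\Omega$ be an open set each of whose points has an optimal trajectory contained in $\cP$. Then $\Omega\subset\cD$ and $V=\cE$ on $\Omega$. In particular, $\cE$ is analytic on $\Omega$, and $E_d\to\cE$ geometrically on compact subsets, together with all derivatives.
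\end{enumerate}
\end{theorem}
\begin{proof}
The continuation in Lemma~\ref{lem:jacobi} can be realized on a finite chain of balls in $\cP$ that starts at the origin. Applying Lemma~\ref{lem:pringsheim} to each ball in turn proves (a). In the situation of (b), the same argument with $t_0=0$ gives $\Omega\setminus Z\subset\cD$, so $\Omega\subset\cD$ by Lemma~\ref{lem:remez}. Now let $z\subset\cP$ be an optimal trajectory from $x\in\Omega$. By (a), $V(z(t))=\cE(z(t))$ for $t>0$. As $t\to0$, the left side tends to $V(x)$ by continuity. The right side is the value of the cost integral over the tail of $z$ and tends to $\cE(x)$.
\end{proof}

On an open set whose points have optimal trajectories that remain in it, being bounded below is thus \emph{equivalent} to converging to $\cE$. The optimal trajectories are unknown in practice. A positive lower bound on one sphere is enough to confine them.

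\begin{corollary}\label{cor:barrier}
In the setting of Theorem~\ref{thm:all}, let $\eta\ge0$ and $\ell>0$, and suppose that every state with $\cE<\ell$ has an optimal trajectory. If $E_d\ge\ell$ on the sphere $\|x\|=R$ for all $d\ge d_0$, then $\{\cE<\ell\}$ lies inside this sphere, and the conclusions of Theorem~\ref{thm:all}(b) hold on it.
\end{corollary}
\begin{proof}
By~\eqref{eq:abel}, there is $M$ such that $E_d(x)\ge\ell-M(1-\|x\|/R)$ for $\|x\|\le R$ and $d\ge d_0$. In particular, the open ball lies in $\cP$. Suppose that an optimal trajectory with $\cE(z(0))<\ell$ meets the sphere, for the last time at $t_1$. Its tail is optimal and $q\ge0$, so Theorem~\ref{thm:all}(a) gives, for $t>t_1$,
\[
\cE(z(0))\ge\cE(z(t))=V(z(t))\ge\ell-M(1-\|z(t)\|/R).
\]
Letting $t\to t_1$ yields a contradiction, so all these trajectories stay in the open ball. The set $\{\cE<\ell\}$ is open, because an optimal control on a long interval $[0,T]$, followed by the local feedback, is admissible from nearby states at nearby cost. Hence Theorem~\ref{thm:all}(b) applies.
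\end{proof}

\section{Error bounds from finitely many degrees}\label{sec:finite}
Only finitely many $E_d$ can be computed, and Theorem~\ref{thm:all} does not say how many are needed to reveal a failure. For a discretized partial differential equation this number might grow under mesh refinement. We show that it does not for the following class.

\subsection{Dissipative quadratic systems}
In this section $\cE=\cE_\gamma^+$ with $0\le\eta\le1$, and
\begin{equation}\label{eq:quad}
\dot x=\A x+\F(x\otimes x)+\B u,\qquad y=\C x,\qquad\F(x\otimes z)=\F(z\otimes x).
\end{equation}
\begin{assumption}\label{ass}
With $\|x\|_\A^2=-x^\top\A x$, there are $\mu,\nu,\beta>0$ such that $\|\B\|,\|\C\|\le\beta$ and, for all $x,z,w\in\Real^n$,
\[
\|x\|_\A^2\ge\mu\|x\|^2,\qquad x^\top\F(x\otimes x)=0,\qquad|w^\top\F(x\otimes z)|\le\nu\big(\|x\|\|x\|_\A\|z\|\|z\|_\A\big)^{1/2}\|w\|_\A .
\]
\end{assumption}
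Given the first condition, the third holds for some $\nu$. We state it in this form so that $\nu$ can be independent of the mesh. Since $\A$ is stable, the stabilizing Riccati solution exists. Let $z$ solve~\eqref{eq:quad} with $z(0)=x$ and input $\sqrt\eta\,u$. Then $\cE(x)=\inf_uJ(x,u)$, where $J(x,u)=\frac12\int_0^\infty\|\C z\|^2+\|u\|^2\rd t$, and
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}\|z\|^2\le-\|z\|_\A^2+\frac{\eta\|\B\|^2}{\mu}\|u\|^2 .
\end{equation}
We call $x$ \emph{regular} if it has exactly one optimal control $u_x$ and $J_{uu}(x,u_x)\succeq\alpha I$ on $L_2$ for some $\alpha>0$. The following facts rest on standard energy estimates and are proved in the appendix.

\begin{lemma}\label{lem:cost}
Let Assumption~\ref{ass} hold and let $\rho>0$. The constants $\delta_1,M_1$ below depend only on $\mu,\nu,\beta,\rho$.
\begin{enumerate}
\item[(a)] If $\|x\|,\|u\|_{L_2}\le\rho$, then $J$ extends holomorphically to the complex ball of radius $\delta_1$ about $(x,u)$, with $|J|\le M_1$. The derivative $\xi$ of $z$ with respect to $u$ in a direction $v$ satisfies $\|\xi(t)\|^2\le M_1\int_0^t\|v\|^2$.
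\item[(b)] Every state has an optimal control $u$, and $\frac12\|u\|_{L_2}^2\le\cE(x)\le\|\C\|^2\|x\|^2/(4\mu)$. The function $\cE$ is continuous.
\item[(c)] Let $u$ be optimal for $x$, with $\|x\|\le\rho$ and $J_{uu}(x,u)\succeq\alpha I$. Then $J_u(x',u(x'))=0$ has a locally unique holomorphic branch through $(x,u)$, real at real points. It is defined on a complex ball whose radius depends only on $\mu,\nu,\beta,\rho,\alpha$, and $|J(x',u(x'))|\le M_1$ there.
\item[(d)] The regular points form an open set. Near each of them $u_{x'}=u(x')$, and $\cE$ is analytic and solves the HJB equation.
\end{enumerate}
\end{lemma}

\subsection{A finite form of Pringsheim's theorem}
As in Euler-type summation methods, we change variables to map a disc into a neighborhood of $[0,1]$. The change of variables has nonnegative coefficients, so it preserves the sign information.

\begin{lemma}\label{lem:finite}
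For every $\delta>0$ there are $M$, $\theta\in(0,1)$ and an integer $L\geq1$ with the following property. Let $\psi$ be holomorphic with $|\psi|\le1$ on the $\delta$-neighborhood of $[0,1]$ in $\mathbb C$. Let $m\ge1$, and suppose that its Taylor coefficients at zero satisfy $a_k\ge0$ for $k\le Lm$. Then
\[
a_k\le M\theta^k\quad(k\le m),\qquad\Big|\psi(s)-\sum_{k\le m}a_ks^k\Big|\le M(\theta s)^{m+1}\quad(0\le s\le1).
\]
\end{lemma}
\begin{proof}
Put $\varepsilon=\delta/3$, $\theta=1/(1+\varepsilon)$ and $\phi(w)=-\varepsilon\log(1-w)$. Define $w_i\in(0,1)$ by $\phi(w_i)=1+i\varepsilon$ for $i=0,1,2$, and let $b=w_1/w_2$ and $M_0=1/(1-b)$. For $|w|\le w_2$ we have $-\varepsilon\log2\le\operatorname{Re}\phi\le1+2\varepsilon$ and $|\operatorname{Im}\phi|\le\pi\varepsilon/2$. Hence $|\psi\circ\phi|\le1$ on this disc, and its $i$th coefficient has modulus at most $w_2^{-i}$. Since $\phi(w)\ge\varepsilon w$ on $[0,1)$, there is an integer $j$ such that
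\[
b^j(1+2\varepsilon)\le\tfrac12,\qquad(w/w_1)^j\le\theta\phi(w)\quad(0\le w\le w_0).
\]
Set $L=2j^2$, $m'=j(m+1)$ and $N=jm'\le Lm$, and let $[\,\cdot\,]$ denote truncation at degree $N$. Then
\[
\sum_{k\le N}a_k[\phi^k](w_1)=[\psi\circ\phi](w_1)\le M_0,
\]
and every summand is nonnegative. For $k\le m'$ we have $(\phi^k-[\phi^k])(w_1)\le b^N(1+2\varepsilon)^k\le\frac12$, so $[\phi^k](w_1)\ge\frac12\theta^{-k}$. Therefore $\sum_{k\le m'}a_k\theta^{-k}\le2M_0$, which gives the first estimate. For $s=\phi(w)$ with $0\le w\le w_0$,
\[
\psi(s)-\sum_{k\le m'}a_ks^k=\big(\psi\circ\phi-[\psi\circ\phi]\big)+\sum_{m'<k\le N}a_k[\phi^k]-\sum_{k\le m'}a_k\big(\phi^k-[\phi^k]\big).
\]
The three series on the right contain only powers of $w$ above $m'$. At $w_1$, the sums of the absolute values of their terms are at most $M_0$, $M_0$ and $2M_0$. The right side is thus bounded in modulus by $4M_0(w/w_1)^{m'}\le4M_0(\theta s)^{m+1}$. Adding $\sum_{m<k\le m'}a_ks^k\le2M_0(\theta s)^{m+1}$ proves the lemma with $M=6M_0$.
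\end{proof}

\subsection{A dimension-independent error bound}
\begin{theorem}\label{thm:finite}
For all $\mu,\nu,\beta,\lambda,R>0$ there is an integer $N_0$ with the following property. Let~\eqref{eq:quad}, of any dimension, satisfy Assumption~\ref{ass}, let $0\le\eta\le1$ and $2\eta\lambda\|\B\|^2\le\mu$, and put
\[
\kappa=\Big(1+\frac{\|\C\|^2}{4\mu\lambda}\Big)^{1/2},\qquad r=\frac{R}{2\kappa}.
\]
Suppose that, for some $d\ge2$, the Taylor polynomials of the future energy satisfy
\begin{equation}\label{eq:hyp}
E_k(x)\ge-\lambda R^2\qquad\text{for }\|x\|=R\text{ and }2\le k\le N_0d .
\end{equation}
Then every state with $\|x\|\le r$ has a unique optimal trajectory, $\cE_\gamma^+$ is analytic near it, and
\begin{equation}\label{eq:error}
\big|\cE_\gamma^+(x)-E_d(x)\big|\le\lambda R^2\,(\|x\|/r)^{d+1}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi=\cE+\lambda\|x\|^2$, $\Omega_\ell=\{\Phi\le\ell\}$ and $\ell_1=\lambda R^2/4$. Along an optimal trajectory $\frac{\mathrm d}{\mathrm dt}\cE(z)\le-\frac12\|u\|^2$, so~\eqref{eq:energy} gives $\frac{\mathrm d}{\mathrm dt}\Phi(z)\le-\lambda\mu\|z\|^2$. With Lemma~\ref{lem:cost}(b), we obtain
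\begin{equation}\label{eq:decay}
\lambda\|x\|^2\le\Phi(x)\le\lambda\kappa^2\|x\|^2,\qquad\Phi(z(t))\le e^{-\mu t/\kappa^2}\Phi(z(0)).
\end{equation}
The sets $\Omega_\ell$ are thus compact and invariant under optimal trajectories, and $\Omega_{\ell_1}$ lies between the closed balls of radii $r$ and $R/2$. Optimal trajectories that start near the origin stay near it, so $\cE=V$ there by~\eqref{eq:square}. Hence $\Phi$ has the Taylor polynomials $\Phi_k=E_k+\lambda\|x\|^2$ for $k\ge2$, and~\eqref{eq:hyp} says that these are nonnegative on the sphere. We write $\varphi_k=\Phi_k-\Phi_{k-1}$, with $\Phi_0=\Phi_1=0$.

We raise the level $\ell$ continuously and show that regularity cannot be lost. The letter $K$ denotes constants that depend only on the \emph{data} $\mu,\nu,\beta,\lambda,R$.

\emph{Step 1: Low levels.} Since $J_{uu}(0,0)\succeq I$, Lemma~\ref{lem:cost}(a) gives $J_{uu}\succeq\frac12I$ on a ball about $(0,0)$ whose radius depends only on the data. By (b), this ball contains all optimal pairs with $x$ small. Such states are regular by strict convexity, and $\cE$ is given there by the branch through $(0,0)$. Cauchy's estimates then yield $|x^\top\nabla\Phi-2\Phi|\le K\|x\|^3$. So there is $\ell_0\in(0,\ell_1)$, depending only on the data, such that all points of $\Omega_{\ell_0}$ are regular and satisfy
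\begin{equation}\label{eq:low}
J_{uu}(x,u_x)\succeq\tfrac12I,\qquad x^\top\nabla\Phi\ge\Phi,\qquad\|\nabla^2\Phi\|\le K .
\end{equation}
Let $\alpha\in(0,\frac14]$, to be fixed in Step 4. Call a level $\ell\in[\ell_0,\ell_1]$ \emph{good} if every $x\in\Omega_\ell$ is regular and satisfies
\begin{equation}\label{eq:good}
J_{uu}(x,u_x)\succeq\alpha I,\qquad x^\top\nabla\Phi(x)\ge\tfrac14\Phi(x).
\end{equation}
The level $\ell_0$ is good. In Steps 2--4 we let $\ell$ be good and improve both inequalities by a factor of two. From $\cE(x')\le J(x',u_x)$, with equality at $x$, and Lemma~\ref{lem:cost}(a), we have the semiconcavity estimate
\begin{equation}\label{eq:semi}
\Phi(x')\le\Phi(x)+\nabla\Phi(x)^\top(x'-x)+\tfrac12K_0\|x'-x\|^2,\qquad\|\nabla\Phi(x)\|\le K_0,
\end{equation}
for $x\in\Omega_\ell$ and $\|x'-x\|\le R$, with $K_0$ depending only on the data. In particular, $\nabla^2\Phi\preceq K_0I$ on $\Omega_\ell$.

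\emph{Step 2: Estimates along rays.} Let $0\ne x\in\Omega_\ell$ and $\sigma=\|x\|/R\le\frac12$. By~\eqref{eq:good}, the function $s\mapsto\Phi(sx)$, $s>0$, has positive derivative wherever it is at most $\ell$. So the segment from $0$ to $x$ lies in $\Omega_\ell$. The branches of Lemma~\ref{lem:cost}(c) at its points agree on real intervals and therefore fit together. They extend
\[
\psi(s)=\frac{\Phi(sx)}{1-\sigma s}
\]
holomorphically to the $\delta$-neighborhood of $[0,1]$, with $|\psi|\le K$, where $\delta\le\frac12$ depends only on $\alpha$ and the data. The Taylor coefficients of $\psi$ are $a_k=\sigma^k\Phi_k(x/\sigma)$. They are nonnegative for $k\le N_0d$, and $a_0=a_1=0$.

Take $L$ from Lemma~\ref{lem:finite}, and set $m=m_0d$ and $N_0=Lm_0$. We write $o(1)$ for a quantity that tends to zero as $m\to\infty$, at a rate depending only on $\alpha$ and the data. The integer $m_0$ is chosen, depending on $\alpha$ and the data, so that each of the finitely many such quantities below has modulus at most $\min\{1,\ell_0/2\}$. With this choice \emph{no constant $K$ depends on $\alpha$}.

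By Lemma~\ref{lem:finite}, the remainder $G=\psi-\sum_{k\le m}a_ks^k$ is $o(1)s^{m+1}$ on $[0,1]$, and $G'''$ is bounded independently of $m$. The interpolation inequality
\begin{equation}\label{eq:interp}
\|G'\|_\infty+\|G''\|_\infty\le K\big(\|G\|_\infty+\|G\|_\infty^{1/3}\|G'''\|_\infty^{2/3}\big)
\end{equation}
shows that $G'$ and $G''$ are $o(1)$. As $a_0=a_1=0$, it follows that $\psi'(1)\ge2\psi(1)-o(1)$ and $\psi''(1)\ge-o(1)$. Differentiating $\Phi(sx)=(1-\sigma s)\psi(s)$ and using $\|\nabla\Phi\|\le K_0$ gives
\begin{equation}\label{eq:radial}
x^\top\nabla\Phi\ge\Big(2-\frac{\sigma}{1-\sigma}\Big)\Phi-o(1)\ge\Phi-o(1),\qquad x^\top\nabla^2\Phi\,x\ge-K .
\end{equation}
Together with~\eqref{eq:low}, this proves $x^\top\nabla\Phi\ge\frac12\Phi$ on $\Omega_\ell$.

Next, \eqref{eq:semi} bounds $\psi'(1)$ and $\psi''(1)$ from above, so $\sum_{k\le m}k^2a_k=\psi''(1)+\psi'(1)+o(1)\le K$. Since the $a_k$ are nonnegative and $\varphi_k(x)=a_k-\sigma a_{k-1}$, we obtain an absolute bound,
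\begin{equation}\label{eq:absolute}
\sum_{k\le m}k^2|\varphi_k(x)|\le K\qquad(x\in\Omega_\ell).
\end{equation}
We also record the identity
\begin{equation}\label{eq:remainder}
\Phi(sx)-\Phi_j(sx)=(1-\sigma s)\Big(\psi(s)-\sum_{k\le j}a_ks^k\Big)-\sigma a_js^{j+1}.
\end{equation}
It shows that $\Phi-\Phi_m=o(1)$ on $\Omega_\ell$. Moreover, for $k\le m$ the $\varphi_k$ decay geometrically on $\Omega_\ell$, with constants depending on $\alpha$ and the data.

\emph{Step 3: A two-sided Hessian bound.} We claim that
\begin{equation}\label{eq:hessian}
\|\nabla^2\Phi(x)\|\le K\big(1+\log(1/\tau)\big)\qquad\text{if }\Phi(x)\le\ell e^{-\tau},\quad0<\tau\le1 .
\end{equation}
By~\eqref{eq:low} we may assume $\Phi(x)\ge\ell_0$. Put $p=\nabla\Phi(x)$. Then $x^\top p\ge\ell_0/4$ and $\|p\|\ge\ell_0/(2R)$. Let $\varrho=\min\{R/2,\ell_0/(2RK_0)\}$. For a unit vector $\zeta\perp p$, consider the circle
\[
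c(\omega)=x-\varrho(1-\cos\omega)\frac{p}{\|p\|}+\varrho\sin\omega\,\zeta .
\]
By~\eqref{eq:semi}, $\Phi(c(\omega))\le\Phi(x)+\varrho(1-\cos\omega)(K_0\varrho-\|p\|)\le\ell-\ell_0\tau/2$. A second use of~\eqref{eq:semi} gives $(1+\tau/K_1)c(\omega)\in\Omega_\ell$, with $K_1$ depending only on the data. By~\eqref{eq:absolute} and homogeneity, the trigonometric polynomial
\[
P_j(\omega)=\sum_{2^j\le k<2^{j+1},\ k\le m}\varphi_k(c(\omega))
\]
satisfies $|P_j|\le K4^{-j}(1+\tau/K_1)^{-2^j}$. Its degree is less than $2^{j+1}$, so Bernstein's inequality gives $|P_j''|\le4K(1+\tau/K_1)^{-2^j}$. Summing over $j$ yields $|(\Phi_m\circ c)''|\le K(1+\log(1/\tau))$.

The function $(\Phi-\Phi_m)\circ c$ is $o(1)$. Its third derivative is bounded independently of $m$, by Lemma~\ref{lem:cost}(c) for $\Phi$, and by geometric decay and Bernstein's inequality for $\Phi_m$. By~\eqref{eq:interp}, its second derivative is $o(1)$. Since $(\Phi\circ c)''(0)=\varrho^2\zeta^\top\nabla^2\Phi(x)\zeta-\varrho\|p\|$, we obtain $|\zeta^\top\nabla^2\Phi(x)\zeta|\le K(1+\log(1/\tau))$.

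The matrix $K_0I-\nabla^2\Phi(x)$ is positive semidefinite. Its quadratic form is now bounded on the unit vectors of $p^\perp$ and, by~\eqref{eq:radial}, at $x$. Every unit vector is the sum of a multiple of $x$ and a vector in $p^\perp$, both of norm at most $K$, because $x^\top p\ge\ell_0/4$. The Cauchy-Schwarz inequality for this form proves~\eqref{eq:hessian}.

\emph{Step 4: The second variation.} Let $z$ be the optimal trajectory from $x\in\Omega_\ell$ and put $P(t)=\nabla^2\cE(z(t))$. By~\eqref{eq:decay}, there is $T$, depending only on the data, with $z(T)\in\Omega_{\ell_0}$. The logarithm is square integrable, so~\eqref{eq:decay} and~\eqref{eq:hessian} give $\int_0^T\|P\|^2\rd t\le K$. For $u$ near $u_x$, the corresponding trajectory $z_u$ stays in the regular set on $[0,T]$. The HJB equation then gives
\[
J(x,u)=\cE(x)+\frac12\int_0^T\|u+\sqrt\eta\,\B^\top\nabla\cE(z_u)\|^2\rd t+\Gamma\big(z_u(T),u(T+\cdot)\big),\qquad\Gamma=J-\cE\ge0 .
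\]
The last two terms vanish at $u_x$. Take a direction $v$, with state variation $\xi$, and put $w=v+\sqrt\eta\,\B^\top P\xi$ and $v_T=v(T+\cdot)$. Differentiating twice,
\[
Q:=J_{uu}(x,u_x)[v,v]=\int_0^T\|w\|^2\rd t+D^2\Gamma\big[(\xi(T),v_T),(\xi(T),v_T)\big].
\]
The last term is nonnegative. By~\eqref{eq:low} and Lemma~\ref{lem:cost}(a), it is also at least $\frac14\|v_T\|_{L_2}^2-K\|\xi(T)\|^2$. The function $Y(t)=\int_0^t\|v\|^2$ satisfies $\|\xi\|^2\le KY$, and hence $\dot Y\le2\|w\|^2+K\|P\|^2Y$. Gronwall's lemma gives $Y(T)\le KQ$, and then $\|v_T\|_{L_2}^2\le4Q+KY(T)\le KQ$. Thus $\|v\|_{L_2}^2\le K_2Q$, where $K_2$ does not depend on $\alpha$. We now fix $\alpha=\min\{\frac14,1/(2K_2)\}$, which determines $L$, $m_0$ and $N_0$. We have shown that $J_{uu}(x,u_x)\succeq2\alpha I$ on $\Omega_\ell$.

\emph{Step 5: The level $\ell_1$ is good.} If $\ell<\ell_1$ is good, then so are slightly higher levels, by the improved inequalities, Lemma~\ref{lem:cost}(d) and compactness. It remains to show that $\ell\in(\ell_0,\ell_1]$ is good whenever all lower levels are.

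Let $\Phi(x)=\ell$, and let $u$ be any optimal control for $x$, with trajectory $z$. For $t>0$ we have $\Phi(z(t))<\ell$ and $u_{z(t)}=u(t+\cdot)$, which tends to $u$ in $L_2$ as $t\to0$. Hence $J_{uu}(x,u)\succeq\alpha I$. Let $u(x')$ be the branch through $(x,u)$, and set
\[
\Psi(x')=J(x',u(x'))+\lambda\|x'\|^2\ge\Phi(x').
\]
By local uniqueness of the branch, $\Psi=\Phi$ near $z(t)$ for small $t>0$. It follows that $x^\top\nabla\Psi(x)\ge\ell/4$. Therefore $x$ has a neighborhood in which $\{\Psi<\ell\}$ is connected, and this set contains $sx$ for $s<1$ close to one. It also contains $z(t)$ for small $t>0$, and it lies in $\{\Phi<\ell\}$, where $\Phi$ is analytic. So $\Psi=\Phi$ on it, which means that $u(sx)=u_{sx}$. Thus $u=\lim_{s\uparrow1}u_{sx}$, and the optimal control is unique. The point $x$ is regular and satisfies~\eqref{eq:good}.

\emph{Step 6: The error bound.} All states with $\|x\|\le r$ lie in $\Omega_{\ell_1}$ and are therefore regular. For $\|x\|=r$ and $0\le s\le1$, Step 2 and~\eqref{eq:remainder} with $j=d$ give
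\[
|\Phi(sx)-\Phi_d(sx)|\le s^{d+1}\Big(\sum_{k=d}^ma_k+o(1)\Big)\le s^{d+1}\big(\psi(1)+o(1)\big)\le4\ell_1s^{d+1},
\]
because $\psi(1)\le2\ell_1$. Since $\Phi-\Phi_d=\cE-E_d$ and $4\ell_1=\lambda R^2$, this is~\eqref{eq:error}.
\end{proof}

\begin{remark}
The one-sided tolerance $\lambda R^2$ in~\eqref{eq:hyp} returns as the constant in~\eqref{eq:error}. Neither it nor the ratio $r/R$ involves the strength $\nu$ of the nonlinearity, which enters only through $N_0$. The hypothesis can be met uniformly in the dimension. Indeed, Step 1 and Cauchy's estimates give $E_k\ge E_2-K\|x\|^3$ near the origin. So~\eqref{eq:hyp} holds for all $k$ once $R$ is below a threshold depending only on $\mu,\nu,\beta,\lambda$, even if $E_2$ is only semidefinite.
\end{remark}

\section{Examples}\label{sec:examples}
Small systems with closed-form energies show the role of the hypotheses in Theorem~\ref{thm:all}. We then exhibit a shock within the class of Theorem~\ref{thm:finite} and verify Assumption~\ref{ass} for the Burgers equation.

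\subsection{A scalar system (n=1)}
Take $\dot x=-2x+x^2+2u$, $y=2x$, as in~\cite[Sec.~4.1]{KGBB}. For the past energy with $\eta=\frac12$,
\[
V'(x)=\frac x4\Big(2-x+\sqrt{(x-2)^2+8}\Big).
\]
This function is analytic on $\Real$ and has branch points at $2\pm\mathrm i\sqrt8$. By~\eqref{eq:abel}, $\cP$ is an interval, so Lemma~\ref{lem:pringsheim} gives $\cP=\cD=(-\sqrt{12},\sqrt{12})$. The sign changes reported in~\cite{KGBB} lie near $8.5$ for $d=4$ and near $6.8$ for $d=8$. A single degree can thus overestimate the radius $\sqrt{12}\approx3.46$ by a factor of more than two, whereas the whole sequence determines it exactly.

Now let $\eta=0$. The future energy is $-2x-4\log(1-x/2)$ for $x<2$, and
\[
e_k(x)=\frac4k\Big(\frac x2\Big)^k,\qquad E_d'(x)=x\,\frac{1-(x/2)^{d-1}}{1-x/2}.
\]
For even $d$ the last fraction is positive, so $E_d>0$ on $\Real\setminus\{0\}$. Yet the series diverges at the states $x<-2$, whose trajectories tend to the origin. \emph{The odd degrees cannot be left out of the test.}

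For the past energy with $\eta=0$, the series terminates at $V=x^2/2-x^3/6$. On $(2,3)$, all $E_d$ with $d\ge2$ are positive and $V<\frac23$. The true energy there is $V(2)=\frac23$, since the drift carries the state at no cost once it has passed the equilibrium $x=2$. This infimum is not attained. \emph{The existence of optimal trajectories cannot be dropped.}

\subsection{Two planar systems (n=2)}
With $\zeta=x_1-x_2^2$ and $\eta=0$, consider
\[
\dot x_1=-2x_1+\zeta^2,\qquad\dot x_2=-x_2,\qquad y=(2\zeta,x_2).
\]
Then $\dot\zeta=-2\zeta+\zeta^2$, so the future energy is $-2\zeta-4\log(1-\zeta/2)+x_2^2/4$ on $\{\zeta<2\}$. Here $e_2=x_1^2/2+x_2^2/4$, and $e_k=\frac4k(a^k+b^k)$ for $k\ge3$, where $a+b=x_1/2$ and $ab=x_2^2/2$. All these terms are positive on the open cone $x_1>\sqrt8\,|x_2|$. The cone contains the state $(12,4)$, whose trajectory tends to the origin because $\zeta=-4$. At this state $\{a,b\}=\{2,4\}$ and the series diverges. \emph{Positivity near a state, and even along its ray, does not replace positivity along its trajectory.}

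The system
\[
\dot x_1=-x_1-x_2^2,\qquad\dot x_2=-x_2+x_1x_2+u,\qquad y=x_1
\]
satisfies Assumption~\ref{ass}. Let $\eta=1$. By the symmetry $(x_2,u)\mapsto(-x_2,-u)$, a unique optimal control at $(s,0)$ would have to vanish. The second variation at $u=0$ is $\int_0^\infty v^2-se^{-t}\xi^2\rd t$, where $\dot\xi=(se^{-t}-1)\xi+v$ and $\xi(0)=0$. For $s>3e$ and $v=\chi_{[0,1]}$ we have $\xi\ge t$ on $[0,1]$, so the second variation is at most $1-s/(3e)<0$. These states therefore have several optimal trajectories. Shocks do occur under Assumption~\ref{ass}, and it is~\eqref{eq:hyp} that excludes them.

\subsection{Burgers equation}
Consider $z_t=\epsilon z_{xx}-\frac12(z^2)_x+\sum_jb_ju_j$ on $(0,1)$ with Dirichlet conditions. As in~\cite[Sec.~4.3]{KGBB}, the $b_j$ are indicator functions of disjoint intervals, and the outputs are integrals of $z$ over disjoint intervals. Take any finite-dimensional Galerkin space in $H_0^1(0,1)$, with $L_2$-orthonormal coordinates. For elements $v,w,z$ of this space,
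\[
\|v\|_\A^2=\epsilon\|v'\|^2,\qquad w^\top\F(v\otimes z)=\frac12\int_0^1vz\,w'\rd x,\qquad\|v\|_{L_4}^2\le\|v\|_{L_\infty}\|v\|\le\tfrac12\|v'\|\|v\| .
\]
Also $\int_0^1v^2v'\rd x=0$. By the inequalities of Poincar\'e and H\"older, Assumption~\ref{ass} holds with
\[
\mu=\epsilon\pi^2,\qquad\nu=\frac1{4\epsilon},\qquad\beta=1 .
\]
For given $\epsilon$, $R$ and $\lambda\le\epsilon\pi^2/2$, one integer $N_0$ therefore serves every mesh and every $\eta\in[0,1]$. If the future energy of any such model has a shock in the ball of radius $r$, then some Taylor polynomial of degree at most $2N_0$ falls below $-\lambda R^2$ on the sphere of radius $R$.

\section{Conclusions and future directions}\label{sec:conclusions}
The positivity indicator proposed in~\cite{KGBB} is sound when it is applied to all degrees and in a neighborhood of optimal trajectories, provided these exist. It then proves both convergence and global optimality of the limit. For the future energy under Assumption~\ref{ass} with $\gamma\ge1$, a lower bound on finitely many polynomials, whose number is independent of the dimension, gives uniqueness, analyticity and an explicit error bound on a smaller ball.

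These results do not yet form a practical certificate. Our proof gives a value of $N_0$ far beyond the degrees that can be computed, and checking a polynomial inequality on a high-dimensional sphere is itself expensive. We do not know the true size of $N_0$, nor whether it must grow with $\nu$. A counterpart of Theorem~\ref{thm:finite} for the past energy, and one for linearly unstable models such as the Kuramoto-Sivashinsky equation, also remain open.

\appendix
\section{Proof of Lemma~\ref{lem:cost}}
(a) Let $\mathcal X$ be the space of continuous trajectories with norm $\sup_t\|z\|+(\int_0^\infty\|z\|_\A^2)^{1/2}$. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\A$, and let $\mathcal Y$ be the corresponding $L_2$ space. Assumption~\ref{ass} gives
\[
\|\F(z_1\otimes z_2)\|_{\mathcal Y}\le\nu\|z_1\|_{\mathcal X}\|z_2\|_{\mathcal X},\qquad\|\B v\|_{\mathcal Y}\le\beta\mu^{-1/2}\|v\|_{L_2},\qquad\|\C z\|_{L_2}\le\beta\mu^{-1/2}\|z\|_{\mathcal X}.
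\]
By~\eqref{eq:energy}, $\|z\|_{\mathcal X}$ is bounded in terms of $\mu,\beta,\rho$. In particular $z,\dot z\in L_2$, so $z(\infty)=0$ for every $u\in L_2$. For the linear equation $\dot\xi=\A\xi+2\F(z\otimes\xi)+b$, Young's inequality gives, with an absolute constant $c$,
\[
\frac{\mathrm d}{\mathrm dt}\|\xi\|^2+\|\xi\|_\A^2\le c\,\nu^4\|z\|^2\|z\|_\A^2\|\xi\|^2+2\|b\|_*^2 .
\]
By Gronwall's lemma, the solution operator $\mathcal S:(\xi(0),b)\mapsto\xi$ is bounded from $\Real^n\times\mathcal Y$ to $\mathcal X$ in terms of $\mu,\nu,\beta,\rho$. Causality gives the stated bound on $\xi(t)$. The trajectory for $(x+x',u+u')$ is $z+\xi$, where
\[
\xi=\mathcal S\big(x',\sqrt\eta\,\B u'+\F(\xi\otimes\xi)\big).
\]
In the complexified spaces this map is a contraction of a small ball, for $(x',u')$ in a ball of uniform radius. Its fixed point is holomorphic and uniformly bounded. Substituting it into the complex bilinear extension of the cost proves (a).

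(b) For $u=0$ we have $\|z(t)\|\le e^{-\mu t}\|x\|$, which gives the upper bound. If $x_j\to x$ and $u_j\rightharpoonup u$ weakly, the trajectories converge locally uniformly by the Arzel\`a-Ascoli theorem. Both terms of $J$ are then lower semicontinuous. This proves that optimal controls exist and that $\cE$ is lower semicontinuous. As an infimum of continuous functions, $\cE$ is also upper semicontinuous.

(c) By (b), part (a) applies after enlarging $\rho$. Cauchy's estimates bound the derivatives of $J$ up to order three. Hence $v\mapsto v-J_{uu}(x,u)^{-1}J_u(x',v)$ is a contraction of a complex ball about $u$, for all $x'$ in a complex ball about $x$. Both radii depend only on the stated constants, and the fixed point is the branch.

(d) Let $x_j\to x$ and let $u_j$ be optimal for $x_j$. By the proof of (b), a subsequence converges weakly to an optimal control for $x$, and the costs converge. Both terms of $J$ being lower semicontinuous, the norms of the controls converge too, so the convergence is strong. If $x$ is regular, all optimal controls of nearby states are therefore close to $u_x$ and lie on the branch. These states are regular, and $\cE(x')=J(x',u(x'))$ is analytic. By dynamic programming, a value function satisfies the HJB equation wherever it is continuously differentiable. \qed

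\end{document}
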